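\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}

\title{Isoperimetry of Complex-Valued Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear autoencoder learns a low-dimensional subspace by minimizing a reconstruction error. Baldi and Lu proved that, over the complex field, every local minimum of this error is global. Such a theorem rules out separate valleys, but it allows large regions of low error that communicate only through a narrow pass. Here we show that narrow passes do not exist either. The Gibbs distribution of the error on the space of subspaces satisfies an isoperimetric inequality with an absolute constant, for all layer sizes, all data, and all temperatures. No eigenvalue gap is assumed, and for every choice of layer sizes the bound is optimal up to an absolute factor. The uniform distribution on any sublevel set satisfies the same inequality up to a factor of order $\sqrt{\log n}$, where $n$ is the dimension of the data. It follows that gradient flow with Brownian noise has a spectral gap bounded below by an absolute constant. The proofs use volume-preserving coordinates in which the error is convex, a dimension-free concentration inequality derived from total positivity, and needle decompositions.
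\end{abstract}

\section{Introduction}

Linear autoencoders are among the few learning systems whose non-convex error landscape can be examined in detail. Baldi and Hornik \cite{BH} determined their critical points over the real numbers. Baldi and Lu \cite{BL} did so over the complex numbers, and their Theorem 5 states that the error $E$ is minimized by Principal Component Analysis and that every other critical point is a saddle. The purpose of this article is to strengthen that theorem to a quantitative statement whose constant depends neither on the data nor on the dimensions. There are three reasons for seeking one.

First, the known extensions of the theorem are mostly qualitative. They cover deep networks \cite{Kaw,TKB}, the Morse theory of the error \cite{Kunin}, the second-order classification of the saddles \cite{AMG}, and non-increasing paths to a global minimum for arbitrary spectra \cite{LLT}. Quantitative forms of convexity along geodesics are also known \cite{AV}, with constants involving the eigenvalue gap or the distance to the optimal subspace. These results show that low regions of the landscape are connected. They do not bound the width of the connections.

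Second, it is this width that matters when learning is noisy. Noisy gradient flow at inverse temperature $\beta$ has the stationary distribution $\mu_\beta\propto e^{-\beta E}$, and it equilibrates slowly if some set has a boundary of small weight compared with the weight of each side. The curvature criterion of Bakry and \'Emery excludes such sets at high temperature, and bounded perturbation arguments give estimates that decay exponentially in $\beta$ \cite{BGL}. At low temperature, general methods apply to landscapes without spurious minima \cite{MS,LE}, but their constants and their range of temperatures depend on the Hessians at the critical points, and so on the data.

Third, $\mu_\beta$ is of interest in itself, being a Harish-Chandra--Itzykson--Zuber distribution. Leake, McSwiggen and Vishnoi \cite{LMV} sample such distributions in polynomial time by mapping them to log-concave distributions on Gelfand--Tsetlin polytopes. Theirs is the closest earlier result known to us that holds at all temperatures. It does not give an isoperimetric inequality for the landscape.

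Our main result, Theorem \ref{thm:main}, is that every Borel set $S$ of subspaces has boundary measure
\[
\mu_\beta^+(S)\ \ge\ \tfrac1{42}\,\mu_\beta(S)\bigl(1-\mu_\beta(S)\bigr).
\]
To our knowledge, no bound uniform in the dimensions, the data and the temperature was previously available. After fixing notation, we introduce coordinates in which $\mu_\beta$ is log-concave. These coordinates are not new: they are the symplectic coordinates of McDuff \cite{McD} and of Di Scala and Loi \cite{DL}. We then construct a convex function that controls distances between subspaces, and prove that its fluctuations are bounded independently of the dimensions. These are the two main new steps. They are combined through the localization method \cite{KLS,Kla}, following the idea of Bobkov \cite{Bob}, who bounded Euclidean isoperimetric constants by means of the variance of the squared norm. We finish with consequences for learning. Two technical lemmas are proved in the Appendices.

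\section{Framework and Preliminaries}

\subsection{Complex Linear Autoencoder}

Let $0<p<n$ and $q=n-p$. Given inputs $x_t\in\C^n$ and targets $y_t\in\C^n$, the error of an $n\times p$ decoder $A$ and a $p\times n$ encoder $B$ is
\[
E(A,B)=\sum_t\|y_t-ABx_t\|^2 .
\]
Write $\Sigma_{XY}=\sum_t x_ty_t^*$, and similarly for the other covariance matrices. Assume that $\Sigma_{XX}$ is invertible, and set $\Sigma=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}$. The auto-associative case is $y_t=x_t$, where $\Sigma=\Sigma_{XX}$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Sigma$ may be repeated. For matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm. Logarithms are natural.

For $A$ of full rank, minimizing over $B$ is a strictly convex regression problem \cite[Theorem 1]{BL}. Its value depends only on the orthogonal projection $P$ onto the range of $A$, and equals
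\begin{equation}\label{eq:reduced}
E(P)=\Tr\Sigma_{YY}-\Tr(\Sigma P).
\end{equation}
The landscape studied here is this function on the Grassmannian $\Gr$ of orthogonal projections of rank $p$ in $\C^n$. We use the standard Riemannian metric. If $U(t)$ has orthonormal columns, the curve $P=UU^*$ has speed $\|(I-P)U'\|$, and the distance $d$ between two subspaces is the Euclidean norm of the vector of their principal angles.

Let $\mu_0$ be the unitarily invariant probability measure on $\Gr$. For $\beta\ge0$, let $\mu_\beta$ be the probability measure proportional to $e^{-\beta E}\mu_0$. The boundary measure of a Borel set $S$ under a probability measure $\mu$ is
\[
\mu^+(S)=\liminf_{\varepsilon\downarrow0}\frac{\mu(S_\varepsilon\setminus S)}{\varepsilon},
\qquad S_\varepsilon=\{P: d(P,S)<\varepsilon\}.
\]

\subsection{Useful Reminders}\label{sec:reminders}

\noindent{\bf Matrix Integrals.}
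Let $k=\min(p,q)$ and $\Delta(x)=\prod_{l<m}(x_l-x_m)$. In singular value coordinates, Lebesgue measure on $\C^{q\times p}$ is, up to a constant, the product of the invariant measures on the singular vectors and of
\[
\Delta(x)^2\prod_{l=1}^k x_l^{|p-q|}\,dx
\]
on the squared singular values. Almost every subspace is the graph of a matrix $X\in\C^{q\times p}$, and in this coordinate $\mu_0$ has density proportional to $\det(I+X^*X)^{-n}$. Finally, for real vectors $a_1<\dots<a_k$ and $x_1>\dots>x_k$, put
\[
D_a(x)=\det\bigl(e^{-a_ix_l}\bigr)_{i,l=1}^k .
\]
The Harish-Chandra--Itzykson--Zuber formula states that
\[
\int_{U(k)}e^{-\Tr(\operatorname{diag}(a)\,U\operatorname{diag}(x)\,U^*)}\,dU=c(a)\,\frac{D_a(x)}{\Delta(x)},
\]
where $c(a)$ does not depend on $x$. See \cite{For,IZ} for these formulas.

\medskip\noindent{\bf Positive Association.}
Order vectors coordinatewise, and write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The set $\mathcal C_k=\{1>x_1>\dots>x_k>0\}$ is closed under both operations. Suppose that a probability density $\pi$ on $\mathcal C_k$ satisfies
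\begin{equation}\label{eq:lattice}
\pi(x\wedge y)\,\pi(x\vee y)\ge\pi(x)\,\pi(y).
\end{equation}
The FKG inequality \cite{KR} states that $\Ex_\pi[GR]\ge\Ex_\pi G\,\Ex_\pi R$ whenever $G$ is bounded, $R$ is integrable, and both are nondecreasing. Thus reweighting $\pi$ by a nondecreasing function cannot lower the mean of $G$, and reweighting it by a nonincreasing function cannot raise that mean.

\medskip\noindent{\bf Needle Decompositions.}
Let $\mu$ be a probability measure with a smooth positive log-concave density on a bounded open convex subset of a Euclidean space of dimension at least two. Let $S$ be a Borel set with $0<\mu(S)<1$. Then $\mu$ is a mixture
\[
\mu=\int\nu_\omega\,d\eta(\omega)
\]
of probability measures, where $\eta$ is also a probability measure. For almost every $\omega$, the measure $\nu_\omega$ has a positive log-concave density on an open line segment in the convex set, and $\nu_\omega(S)=\mu(S)$. This is the Euclidean case of \cite[Theorem 1.2]{Kla}, applied to the function $1_S-\mu(S)$. That function never vanishes, so needles consisting of one point carry no mass.

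\section{Group Invariances}

\noindent{\bf Hidden Layer.}
Replacing $(A,B)$ by $(AC,C^{-1}B)$, with $C$ invertible, changes neither the error nor $P$. Working on $\Gr$ removes this redundancy.

\medskip\noindent{\bf Output Space.}
Conjugation by a unitary matrix is an isometry of $\Gr$ and preserves $\mu_0$. We may therefore assume from now on that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We write $E_{\min}=\Tr\Sigma_{YY}-(\lambda_1+\dots+\lambda_p)$.

\section{Convexity Results}

The set of matrices of rank at most $p$ is not convex, but the problem becomes convex in suitable coordinates. Let $\mathcal B=\{Z\in\C^{q\times p}:\|Z\|_{\rm op}<1\}$. For $Z$ in the closure $\overline{\mathcal B}$, define
\[
U_Z=\begin{pmatrix}(I-Z^*Z)^{1/2}\\ Z\end{pmatrix},\qquad P_Z=U_ZU_Z^*\in\Gr .
\]

\begin{theorem}[\bf Convex Coordinates]\label{thm:chart}
The continuous map $Z\mapsto P_Z$ sends $\overline{\mathcal B}$ onto $\Gr$. It is injective on $\mathcal B$ and carries normalized Lebesgue measure on $\mathcal B$ to $\mu_0$. Moreover,
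\begin{equation}\label{eq:V}
E(P_Z)=E_{\min}+V(Z),\qquad V(Z)=\sum_{i=1}^q\sum_{j=1}^p(\lambda_j-\lambda_{p+i})\,|Z_{ij}|^2 .
\end{equation}
In particular, $V$ is a nonnegative convex quadratic form.
\end{theorem}

\begin{proof}
Take a matrix whose columns are an orthonormal basis of a given subspace. By the polar decomposition, right multiplication by a unitary matrix makes its upper $p\times p$ block positive semidefinite. The result has the form $U_Z$, which proves surjectivity. Equation \ref{eq:V} follows from Equation \ref{eq:reduced}, since the diagonal blocks of $P_Z$ are $I-Z^*Z$ and $ZZ^*$.

For $Z\in\mathcal B$, the range of $U_Z$ is the graph of $X=Z(I-Z^*Z)^{-1/2}$. The map $Z\mapsto X$ is a bijection from $\mathcal B$ to $\C^{q\times p}$. It preserves singular vectors and replaces each squared singular value $x_l$ by $y_l=x_l/(1-x_l)$. With $k=\min(p,q)$,
\[
\Delta(y)^2\prod_l y_l^{|p-q|}(1+y_l)^{-n}\,dy
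=\Delta(x)^2\prod_l x_l^{|p-q|}(1-x_l)^{\,n-2(k-1)-|p-q|-2}\,dx .
\]
The exponent of $1-x_l$ is zero because $n=2k+|p-q|$. This proves the statement about measures.
\end{proof}

\begin{remark}
Since $E(P_{tZ})=E_{\min}+t^2V(Z)$ for $0\le t\le1$, every local minimum of $E$ on $\Gr$ is global, whatever the multiplicities of the eigenvalues.
\end{remark}

We henceforth regard $\mu_\beta$ also as the log-concave measure proportional to $e^{-\beta V(Z)}dZ$ on $\mathcal B$, while distances and boundary measures always refer to $\Gr$. Two difficulties remain. The diameter of $\Gr$ grows with the dimensions, and the map $Z\mapsto P_Z$ stretches lengths without bound near the boundary of $\mathcal B$. Both are handled by the function
\begin{equation}\label{eq:F}
F(Z)=\Tr f(Z^*Z),\qquad f(x)=2x+(1-x)\log(1-x),
\end{equation}
which is continuous on $\overline{\mathcal B}$. We will use that
\begin{equation}\label{eq:f}
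f(0)=0,\qquad f(1)=2,\qquad 1\le f'(x)=1-\log(1-x)\le\frac1{1-x}\quad(0\le x<1).
\end{equation}

\begin{theorem}[\bf Convexity Controls Speed]\label{thm:speed}
Let $Z(t)=Z_0+tH$, for $t_-<t<t_+$, be a line segment in $\mathcal B$. Write $F(t)=F(Z(t))$, and let $s(t)$ be the speed of $P_{Z(t)}$ in $\Gr$. Then $F$ is convex, and
\begin{equation}\label{eq:speed}
F''(r)\ge\frac{t_+-t}{t_+-r}\,s(t)^2\quad(r\le t),\qquad
F''(r)\ge\frac{t-t_-}{r-t_-}\,s(t)^2\quad(r\ge t).
\end{equation}
\end{theorem}

\begin{proof}
Put $N(t)=I-Z(t)^*Z(t)$, so that $0\prec N\preceq I$ and $N''=-2H^*H$. At a given $t$, take an orthonormal eigenbasis of $N(t)$, with eigenvalues $n_i$, and define
\[
J(t)=\sum_{i,j}\frac{|N'_{ij}|^2}{n_i+n_j}
=\max_{Y=Y^*}\bigl[\,2\Tr(N'(t)Y)-2\Tr(N(t)Y^2)\,\bigr].
\]
The second expression is obtained by maximizing entry by entry. Let $g(t)=\|H\|^2+J(t)$.

The matrix $C=N^{1/2}$ satisfies $CC'+C'C=N'$, so $C'_{ij}=N'_{ij}/(\sqrt{n_i}+\sqrt{n_j})$. Hence
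\begin{equation}\label{eq:sg}
s^2\le\|U_Z'\|^2=\|C'\|^2+\|H\|^2\le g .
\end{equation}
Next, $F=2\|Z\|^2+\Tr(N\log N)$. Differentiating twice gives
\[
F''=4\|H\|^2-2\Tr\bigl((I+\log N)H^*H\bigr)+\sum_{i,j}\frac{\log n_i-\log n_j}{n_i-n_j}\,|N'_{ij}|^2,
\]
where the quotient means $1/n_i$ if $n_i=n_j$. The quotient is at least $2/(n_i+n_j)$, and $\log N\preceq0$. Therefore
\begin{equation}\label{eq:Fg}
F''\ge2g .
\end{equation}

It remains to compare $g$ at two points. Let $r\le t$ and $\theta=(t_+-t)/(t_+-r)$. Since $N$ is a quadratic polynomial,
\begin{align*}
N(t)&=\theta N(r)+(1-\theta)N(t_+)+(t-r)(t_+-t)H^*H,\\
N'(t)&=N'(r)-2(t-r)H^*H .
\end{align*}
As $N(t_+)\succeq0$, the expression maximized in the definition of $J(t)$ is at most
\[
\bigl[\,2\Tr(N'(r)Y)-2\theta\Tr(N(r)Y^2)\,\bigr]
+(t-r)\Tr\Bigl(H^*H\bigl(-4Y-2(t_+-t)Y^2\bigr)\Bigr).
\]
The bracket is at most $J(r)/\theta$. Also $-4y-2(t_+-t)y^2\le2/(t_+-t)$ for all real $y$, and $(t-r)/(t_+-t)=1/\theta-1$. Thus
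\[
J(t)\le J(r)/\theta+2(1/\theta-1)\|H\|^2,
\]
which gives $\theta g(t)\le2g(r)$. Together with Equations \ref{eq:sg} and \ref{eq:Fg}, this proves the first inequality. The second follows by reversing the segment.
\end{proof}

\section{Singular Values and Concentration}

The function $F$ is a sum of $\min(p,q)$ terms, each ranging over $[0,2]$. Its fluctuations are nevertheless bounded by an absolute constant. The reason is that reweighting by $e^{F}$ instead of $e^{-F}$ moves the ordered list of singular values by at most one position, in the sense of stochastic order.

\begin{theorem}[\bf Dimension-Free Concentration]\label{thm:conc}
For all $n$, $p$, $\Sigma$ and $\beta\ge0$,
\[
\int e^{|F-\Ex_{\mu_\beta}F|}\,d\mu_\beta\le1+e^2<9 .
\]
\end{theorem}

\begin{proof}
We have $\beta V(Z)=\sum_{i,j}(a_i+b_j)|Z_{ij}|^2$ with $a_i=-\beta\lambda_{p+i}$ and $b_j=\beta\lambda_j$. We prove the bound for the measure on $\mathcal B$ defined in this way by arbitrary real vectors $a$ and $b$.

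\medskip\noindent{\bf Step 1.}
The bound is preserved under weak limits, because $F$ is continuous on $\overline{\mathcal B}$. If $p<q$, append $q-p$ columns to $Z$ and let their parameters $b_j$ tend to $+\infty$. By dominated convergence, the law of the resulting square matrix tends to the law of the original matrix padded with zero columns. Padding does not change $F$. If $q<p$, append rows instead. By continuity and by permuting rows and columns, we may thus assume that $Z$ is $k\times k$ and that $a$ and $b$ are strictly increasing.

By the formulas of Section \ref{sec:reminders}, the vector $x\in\mathcal C_k$ of squared singular values then has density proportional to $D_a(x)D_b(x)$. (Without the constraint $x_1<1$, this is the generalized Wishart law of \cite{BP}.) In these variables $F=\sum_lf(x_l)$. Let $\Ex_+$ and $\Ex_-$ denote expectation after reweighting this law by $e^F$ and by $e^{-F}$.

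\medskip\noindent{\bf Step 2.}
We claim that
\begin{equation}\label{eq:shift}
\Ex_+F-\Ex_-F\le2 .
\end{equation}
For $k=1$ this holds because $0\le f\le2$. For $k\ge2$, let $\hat a$ and $\hat b$ be $a$ and $b$ with their last entries deleted, and define a probability density on $\mathcal C_{k-1}$ by
\[
\pi(y)\propto D_{\hat a}(y)\,D_{\hat b}(y)\prod_{l=1}^{k-1}e^{-f(y_l)} .
\]
It satisfies Equation \ref{eq:lattice}, by Lemma \ref{lem:det}(i) of Appendix A.

Under $\Ex_-$, the vector $(x_1,\dots,x_{k-1})$ has density proportional to $\pi R_-$, where
\[
R_-(y)=\int_0^{y_{k-1}}e^{-f(z)}\,\frac{D_a(y,z)}{D_{\hat a}(y)}\,\frac{D_b(y,z)}{D_{\hat b}(y)}\,dz .
\]
By Lemma \ref{lem:det}(ii), the integrand is positive and nondecreasing in $y$. The interval of integration grows with $y$, so $R_-$ is nondecreasing.

Under $\Ex_+$, the vector $(x_2,\dots,x_k)$ has density proportional to $\pi R_+$, where
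\[
R_+(y)=\int_{y_1}^1e^{f(z)}\,\frac{D_a(z,y)}{D_{\hat a}(y)}\,\frac{D_b(z,y)}{D_{\hat b}(y)}\prod_{l=1}^{k-1}e^{2f(y_l)}\,dz .
\]
By Lemma \ref{lem:det}(iii), the integrand is the product of $\prod_l\bigl((z-y_l)e^{f(y_l)}\bigr)^2$ and a positive nonincreasing function of $y$. Each factor $(z-y_l)e^{f(y_l)}$ is nonincreasing, because Equation \ref{eq:f} gives $f'(y_l)\le1/(1-y_l)\le1/(z-y_l)$. The interval of integration shrinks as $y$ grows, so $R_+$ is nonincreasing.

Applying the FKG inequality twice to the increasing function $\sum_lf(y_l)$ yields
\[
\Ex_+\sum_{l=2}^kf(x_l)\ \le\ \Ex_\pi\sum_{l=1}^{k-1}f(y_l)\ \le\ \Ex_-\sum_{l=1}^{k-1}f(x_l).
\]
Since $f(x_1)\le2$ and $f(x_k)\ge0$, Equation \ref{eq:shift} follows.

\medskip\noindent{\bf Step 3.}
Let $\psi(t)=\log\Ex\,e^{t(F-\Ex F)}$, with expectations taken under the original law. This function is convex and nonnegative, and $\psi(0)=0$. Hence
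\[
\psi(1)+\psi(-1)\le\psi'(1)-\psi'(-1)=\Ex_+F-\Ex_-F\le2 .
\]
It follows that $\Ex\,e^{|F-\Ex F|}\le e^{\psi(1)}+e^{\psi(-1)}\le1+e^2$.
\end{proof}

\section{Isoperimetry and the Landscape of $E$}

By Theorem \ref{thm:speed}, $F$ varies greatly along any needle that is long in $\Gr$. If $F$ is concentrated, such needles must be rare. The next theorem makes this precise.

\begin{theorem}[\bf From Concentration to Isoperimetry]\label{thm:criterion}
Let $\mu$ be a probability measure with a smooth positive log-concave density on an open convex subset of $\mathcal B$. Suppose that $\int e^{|F-c|}d\mu\le K$ for some real $c$. Then every Borel set $S\subset\Gr$ satisfies
\[
\mu^+(S)\ge\frac{\mu(S)\bigl(1-\mu(S)\bigr)}{\kappa(K)},\qquad\text{where}\quad\kappa(K)=\sqrt{900+360\log K}.
\]
\end{theorem}

\begin{proof}
If $\mu(\overline S\setminus S)>0$, then $\mu^+(S)=\infty$. So we may assume that $S$ is closed, and also that $\alpha=\mu(S)$ lies in $(0,1)$. Take a needle decomposition $\mu=\int\nu_\omega\,d\eta$ for the preimage of $S$ in $\mathcal B$. Put $K_\omega=\int e^{|F-c|}d\nu_\omega$, so that $K_\omega\ge1$ and $\int K_\omega\,d\eta\le K$.

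Fix a needle and parametrize it as in Theorem \ref{thm:speed}. Let $\varphi$ and $\Phi$ be the density and distribution function of $\nu_\omega$. By that theorem, Lemma \ref{lem:oneD} of Appendix B applies to $F-c$ and gives
\[
s(t)\,\Phi(t)\bigl(1-\Phi(t)\bigr)\le\kappa(K_\omega)\,\varphi(t).
\]
The function $u_\varepsilon(t)=\max\{0,\,1-d(P_{Z(t)},S)/\varepsilon\}$ is locally Lipschitz. Almost everywhere, $|u_\varepsilon'|\le s/\varepsilon$, and $u_\varepsilon'=0$ unless $P_{Z(t)}\in S_\varepsilon\setminus S$. Therefore
\[
\frac12\iint|u_\varepsilon(t)-u_\varepsilon(r)|\,d\nu_\omega(t)\,d\nu_\omega(r)
\le\int|u_\varepsilon'|\,\Phi(1-\Phi)\,dt
\le\kappa(K_\omega)\,\frac{\nu_\omega(S_\varepsilon\setminus S)}{\varepsilon}.
\]
As $\varepsilon\downarrow0$, the left side tends to $\alpha(1-\alpha)$, because $S$ is closed and $\nu_\omega(S)=\alpha$. Fatou's lemma now gives
\[
\mu^+(S)\ge\alpha(1-\alpha)\int\frac{d\eta(\omega)}{\kappa(K_\omega)} .
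\]
The function $1/\kappa$ is convex and decreasing on $[1,\infty)$, so Jensen's inequality bounds the integral below by $1/\kappa(K)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[\bf Absence of Narrow Passes]\label{thm:main}
For all $0<p<n$, all data, all $\beta\ge0$, and all Borel sets $S\subset\Gr$,
\begin{equation}\label{eq:main}
\mu_\beta^+(S)\ \ge\ \frac1{42}\,\mu_\beta(S)\bigl(1-\mu_\beta(S)\bigr).
\end{equation}
For each fixed pair $(n,p)$, the statement becomes false if $1/42$ is replaced by a number larger than $4$.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:chart} and \ref{thm:conc}, we can apply Theorem \ref{thm:criterion} to $\mu_\beta$ with $K=9$. Since $\kappa(9)^2<1692<42^2$, Equation \ref{eq:main} follows.

For the last assertion, choose data with $\lambda_p=\lambda_{p+1}$ and no other repeated eigenvalue. Then $Z_{1p}$ is the only entry whose coefficient in Equation \ref{eq:V} vanishes. As $\beta\to\infty$, the other entries tend to zero and $Z_{1p}$ becomes uniform on the unit disc. Hence the law of the diagonal entry $P_{p+1,p+1}=\sum_j|Z_{1j}|^2$ tends to the uniform law on $[0,1]$. This entry is a $1$-Lipschitz function of $P$, because $\|P-\tilde P\|_{\rm op}\le d(P,\tilde P)$.

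Let $G_\beta$ be its distribution function. If Equation \ref{eq:main} holds with constant $c$, then applying it to the sets $\{P_{p+1,p+1}\le r\}$ gives $G_\beta'\ge c\,G_\beta(1-G_\beta)$ almost everywhere. Integrating and letting $\beta\to\infty$, we find $r_2-r_1\ge c\int_{r_1}^{r_2}r(1-r)\,dr$ for $0<r_1<r_2<1$. Shrinking the interval to the point $1/2$ gives $c\le4$.
\end{proof}

\begin{remark}
Suppose a landscape had a second valley, whose floor lay below every point of its rim. The weight of the rim, relative to the weight of either side, would be exponentially small in $\beta$. Thus the absence of such valleys corresponds to the limit $\beta\to\infty$ of Equation \ref{eq:main} with the data held fixed. Theorem \ref{thm:main} also covers the regimes in which eigenvalues merge, or in which the dimensions grow and volume competes with error.
\end{remark}

The sublevel sets themselves can be treated in the same way.

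\begin{theorem}[\bf Sublevel Sets]\label{thm:sublevel}
For $\tau>0$, let $\sigma$ be $\mu_0$ conditioned on the set $\{E<E_{\min}+\tau\}$. Then every Borel set $S\subset\Gr$ satisfies
\[
\sigma^+(S)\ \ge\ \frac{\sigma(S)\bigl(1-\sigma(S)\bigr)}{60\sqrt{\log n}} .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:chart}, $\sigma$ is the uniform measure on the open convex set $\{Z\in\mathcal B:V(Z)<\tau\}$. We show that $\sigma\le2n\,\mu_\beta$ for some $\beta\ge0$.

Let $m=2pq$ be the real dimension of $\mathcal B$, and let $v(r)=\mu_0(V<r)$. By the Brunn--Minkowski inequality, $v^{1/m}$ is concave on $(0,\infty)$. It is also nondecreasing, so there is $\beta\ge0$ such that
\[
v(r)^{1/m}\le v(\tau)^{1/m}\bigl(1+\beta(r-\tau)/m\bigr)\qquad(r>0).
\]
If $\beta=0$, then $v(\tau)=1$ and $\sigma=\mu_0$. Otherwise,
\[
\int e^{-\beta V}d\mu_0=\beta\int_0^\infty v(r)e^{-\beta r}\,dr
\le v(\tau)e^{-\beta\tau}\int_{-m}^\infty\Bigl(1+\frac um\Bigr)^me^{-u}\,du .
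\]
The last integral equals $m!\,e^m/m^m$, which is at most $e\sqrt m\le2n$. Hence, on $\{V<\tau\}$, the density of $\mu_\beta$ with respect to $\mu_0$ is at least $1/(2n\,v(\tau))$. This proves that $\sigma\le2n\,\mu_\beta$.

By Theorem \ref{thm:conc}, we can now apply Theorem \ref{thm:criterion} to $\sigma$ with $c=\Ex_{\mu_\beta}F$ and $K=18n$. Finally, $\kappa(18n)^2\le3600\log n$ for $n\ge2$.
\end{proof}

\section{Learning Algorithms}

Consider learning by gradient flow with Brownian noise, the encoder being kept optimal. This is the diffusion on $\Gr$ with generator $\Delta_{\Gr}-\beta\nabla E\cdot\nabla$, where $\Delta_{\Gr}$ is the Laplace--Beltrami operator. It is reversible with respect to $\mu_\beta$.

\begin{theorem}[\bf Noisy Gradient Flow]\label{thm:gap}
Let $\gamma=168^{-2}$. For all layer sizes, all data, all $\beta\ge0$, and all smooth real functions $u$ on $\Gr$,
\begin{equation}\label{eq:poincare}
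\gamma\,\Var_{\mu_\beta}(u)\le\int|\nabla u|^2\,d\mu_\beta .
\end{equation}
If the diffusion starts from $\mu_0$, then its law at time $t$ is within total variation distance $\frac12e^{\beta R/2-\gamma t}$ of $\mu_\beta$, where $R=\max_{\Gr}E-E_{\min}$. For $\beta>0$, the mean error under $\mu_\beta$ is at most $E_{\min}+pq/\beta$.
\end{theorem}

\begin{proof}
Cheeger's inequality \cite{BGL} states that a bound $\mu^+(S)\ge h\min\{\mu(S),1-\mu(S)\}$ for all $S$ implies Equation \ref{eq:poincare} with constant $h^2/4$. Theorem \ref{thm:main} gives $h=1/84$.

Consequently, the $L^2(\mu_\beta)$ distance between the density of the diffusion and the constant $1$ contracts by a factor $e^{-\gamma t}$. Its initial value is at most $e^{\beta R/2}$, since $d\mu_0/d\mu_\beta\le e^{\beta R}$. The total variation distance is at most half of this $L^2$ distance.

Lastly, $\beta^{pq}\int_{\mathcal B}e^{-\beta V}dZ=\int_{\sqrt\beta\,\mathcal B}e^{-V}dZ$ is nondecreasing in $\beta$. Its logarithmic derivative is $pq/\beta-\Ex_{\mu_\beta}V$, which is therefore nonnegative.
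\end{proof}

\begin{remark}
Equation \ref{eq:poincare} also holds in weight space, on the manifold $\{A:A^*A=I\}$ with the Hilbert--Schmidt metric and density proportional to $e^{-\beta E(AA^*)}$. In the auto-associative case this is the tied autoencoder $B=A^*$. Indeed, let $\bar u$ be the average of $u$ over the orbits $\{AC:C\in U(p)\}$. The variance of $\bar u$ is controlled by Equation \ref{eq:poincare} and the part of $\nabla u$ orthogonal to the orbits. The variance within each orbit is controlled by the remaining part of $\nabla u$, since the Laplacian of $U(p)$ has spectral gap at least $1$.
\end{remark}

\section{Conclusion}

The complex linear autoencoder has a stronger property than the absence of spurious local minima. At every temperature, any division of its landscape into two parts has a boundary whose weight is at least a fixed fraction of the weight of the smaller part. The fraction is the same for all data and all layer sizes. We have not tried to optimize it, and the following questions are not settled here.
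\begin{enumerate}
\item What is the best constant in Theorem \ref{thm:main}? It lies between $1/42$ and $4$.
\item Can the factor $\sqrt{\log n}$ be removed from Theorem \ref{thm:sublevel}?
\item Does Theorem \ref{thm:main} hold over the real numbers?
\end{enumerate}
The theory of critical points is the same over both fields, and Equation \ref{eq:V} remains true over the reals. Our proof, however, uses the complex field twice. Over the reals, the invariant measure has density proportional to $\det(I-Z^TZ)^{-1/2}$, which is not log-concave, and the determinantal formula behind Theorem \ref{thm:conc} is not available.

\section*{Appendix A: Determinants of Exponentials}

The following facts belong to the classical theory of total positivity \cite{Kar}, and we prove them for completeness. In any expression $D_a(x)$, the entries of $a$ are strictly increasing and those of $x$ are strictly decreasing. We write $\hat a=(a_1,\dots,a_{k-1})$ and $|a|=\sum_ia_i$.

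\begin{lemma}\label{lem:det}
The determinant $D_a(x)$ is positive, and it has the following properties.
\begin{enumerate}
\item[(i)] $D_a(x\wedge y)\,D_a(x\vee y)\ge D_a(x)\,D_a(y)$.
\item[(ii)] For fixed $z$, the ratio $D_a(y,z)/D_{\hat a}(y)$ is nondecreasing in $y$ on $\{y_1>\dots>y_{k-1}>z\}$.
\item[(iii)] For fixed $z$, the ratio $D_a(z,y)\big/\bigl(D_{\hat a}(y)\prod_l(z-y_l)\bigr)$ is nonincreasing in $y$ on $\{z>y_1>\dots>y_{k-1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $D_a(z,y)$, factor $e^{-a_iz}$ out of row $i$, subtract consecutive rows, and write each difference as an integral. This gives
\begin{equation}\label{eq:branch}
D_a(z,y)=\prod_{l=1}^{k-1}(z-y_l)\int_{a_1}^{a_2}\!\cdots\!\int_{a_{k-1}}^{a_k}e^{-z(|a|-|a'|)}\,D_{a'}(y)\,da'_{k-1}\cdots da'_1 .
\end{equation}
Positivity follows by induction on $k$.

Next we show that
\begin{equation}\label{eq:mlr}
D_{a'}(x)/D_a(x)\ \text{ is nonincreasing in $x$ whenever } a'\ge a .
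\end{equation}
First let $a'$ be obtained from $a$ by a small increase of $a_i$, and let $x'$ be obtained from $x$ by a small increase of $x_l$. Form the matrix of order $k+1$ that contains both rows $a_i,a_i'$ and both columns $x_l',x_l$. The Desnanot--Jacobi identity expresses
\[
D_{a'}(x)D_a(x')-D_{a'}(x')D_a(x)
\]
as the product of its determinant and of the minor with those two rows and two columns deleted. Both are positive. Hence $\partial_{a_i}\partial_{x_l}\log D_a(x)\le0$ for all $i$ and $l$. The domains of $a$ and $x$ are convex, so integrating along line segments proves Equation \ref{eq:mlr}.

Property (iii) follows from Equations \ref{eq:branch} and \ref{eq:mlr}, since $a'\ge\hat a$ throughout the integral. For (ii), take $M>a_k$. The ratio $e^{Mz}D_{(\hat a,M)}(y,z)/D_a(y,z)$ is nonincreasing in $y$, and its numerator tends to $D_{\hat a}(y)$ as $M\to\infty$.

For (i), let $\phi_l$ be the linear combination of the functions $t\mapsto e^{-a_it}$ with $\phi_l(x_m)=\delta_{lm}$. Differentiating the columns of the determinant gives
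\[
\partial_{x_l}\partial_{x_m}\log D_a(x)=-\phi_l'(x_m)\,\phi_m'(x_l)\qquad(l\ne m).
\]
By Rolle's theorem, a nonzero combination of $k$ real exponentials has at most $k-1$ real zeros, counted with multiplicity. So $\phi_l$ has simple zeros at the points $x_m$ with $m\ne l$, and no other zeros. Its derivatives there have the same signs as those of the corresponding Lagrange interpolation polynomial. For the Lagrange polynomials, the product of the two derivatives is $-(x_l-x_m)^{-2}$. Thus the mixed derivatives of $\log D_a$ are positive.

Now integrate over the parallelogram with vertices $x\wedge y$, $x$, $y$ and $x\vee y$. It lies in the convex domain, and its two side vectors are nonnegative with disjoint supports. Only mixed derivatives occur, and (i) follows.
\end{proof}

\section*{Appendix B: The One-Dimensional Estimate}

\begin{lemma}\label{lem:oneD}
Let $\varphi$ be a positive log-concave probability density on a bounded interval $(t_-,t_+)$, with distribution function $\Phi$. Let $F$ be a smooth convex function and $s$ a nonnegative function on this interval, satisfying Equation \ref{eq:speed}. If $\int e^{|F|}\varphi\,dt\le K$, then for every $t$,
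\[
s(t)\min\{\Phi(t),1-\Phi(t)\}\le\sqrt{900+360\log K}\ \varphi(t).
\]
\end{lemma}

\begin{proof}
By symmetry we may assume that $m=1-\Phi(t)\le1/2$. Define $t_1$ by $\Phi(t_1)=1/4$, and put
\[
h=\frac m{\varphi(t)},\qquad \ell=t-t_1,\qquad \bar t=\frac{t_1+t}2,\qquad L=\log\frac3{4m}>\frac25 .
\]
We must bound $s(t)h$. To do so, we estimate the second difference $Q=F(t_1)+F(t)-2F(\bar t)$ from both sides.

\medskip\noindent{\bf Step 1.}
Since $\varphi$ is log-concave, so are $\Phi$ and $1-\Phi$. Thus $\varphi/(1-\Phi)$ is nondecreasing and $\varphi/\Phi$ is nonincreasing. Integrating the first ratio over $[t_1,t]$ gives $L\le\ell/h$. The second ratio gives $\varphi\le2\varphi(t)$ to the right of $t$, and $\varphi\le4\varphi(t_1)$ to the right of $t_1$. The interval $(t,t_+)$ has mass $m$, and $[t_1,t]$ has mass at least $1/4$. Therefore
\begin{equation}\label{eq:three}
\ell\ge hL,\qquad t_+-t\ge h/2,\qquad \ell\,\varphi(t_1)\ge1/16 .
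\end{equation}

\medskip\noindent{\bf Step 2.}
Equation \ref{eq:three} implies $h\le5\ell/2$, and hence, for $r\in[t_1,t]$,
\[
\frac{t_+-t}{t_+-r}\ge\frac{t_+-t}{t_+-t+\ell}\ge\frac h{h+2\ell}\ge\frac{2h}{9\ell}.
\]
By Equation \ref{eq:speed},
\begin{equation}\label{eq:lower}
Q\ge\frac{\ell^2}4\min_{[t_1,t]}F''\ge\frac{s(t)^2h\ell}{18}\ge\frac{s(t)^2h^2L}{18}.
\end{equation}

\medskip\noindent{\bf Step 3.}
By convexity, $F\ge F(t)$ on at least one of the intervals $(t_-,t)$ and $(t,t_+)$. Each has mass at least $m$, so $F(t)\le\log(K/m)$. In the same way, $F(t_1)\le\log(4K)$. Hence $F\le M$ on $[t_1,t]$, where $M=\log(2K/m)$.

On the middle half of $[t_1,t]$, convexity gives $F\le(M+F(\bar t))/2$. By log-concavity and Equation \ref{eq:three}, this middle half has mass at least
\[
\frac\ell2\min\{\varphi(t_1),\varphi(t)\}\ge\min\Bigl\{\frac1{32},\frac{mL}2\Bigr\}\ge\frac m{16}.
\]
Since $\int e^{-F}\varphi\,dt\le K$, we obtain $-F(\bar t)\le M+2\log(16K/m)$. Consequently,
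\[
Q\le2M-2F(\bar t)\le4M+4\log\frac{16K}m\le8\log K+8L+16.2 .
\]
Comparing this with Equation \ref{eq:lower} and using $L>2/5$, we conclude that
\[
s(t)^2h^2\le18\Bigl(8+\frac52\,(8\log K+16.2)\Bigr)\le900+360\log K .\qedhere
\]
\end{proof}

\end{document}
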